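\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}
\title{Upper bounds on Spearman's Rho for positive function dependent copulas,
sharp for Kendall's Tau up to $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An exchangeable pair is positive function dependent (PFD) if
$\mathrm{cov}(f(X),f(Y))\geq 0$ for every $f$. We determine the largest
Spearman's Rho of a PFD copula with given Kendall's Tau $\tau\leq 2/3$, and we
characterize the copulas attaining it. The maximum is $3\tau/2$ for
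$\tau\leq 1/2$ and $\tau+2/9+(4-6\tau)^{3/2}/36$ for $1/2\leq\tau\leq 2/3$.
The upper Hutchinson--Lai inequality therefore holds for all PFD copulas in this
range. For $\tau>2/3$ the exact maximum is not obtained. We prove that the
inequality then holds with an error below $0.02$, and that every PFD copula
satisfies $1-\rho\geq\frac{207}{272}(1-\tau)^2$. No density, monotonicity or
latent variable is assumed.
\end{abstract}

\section{Introduction}

Amblard and Girard \cite{AG} study the copulas
\begin{equation}
\label{family}
C_\theta(u,v)=uv+\theta\phi(u)\phi(v),\qquad \theta\in[-1,1],
\end{equation}
where $\phi$ is $1$-Lipschitz and vanishes at $0$ and $1$. They show that
$\rho=3\tau/2$, that $|\tau|\leq 1/2$, and that $C_\theta$ is positive function
dependent (PFD) for $\theta\geq 0$, whatever the shape of $\phi$. These three facts
turn out to be linked. No PFD copula has $\rho>3\tau/2$, and equality is
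impossible once $\tau>1/2$. The family (\ref{family}) thus traces the whole straight
part of the upper boundary of the $(\tau,\rho)$ region of PFD copulas. Our aim is to
find how this boundary continues.

For arbitrary copulas, Durbin and Stuart \cite{DS} proved
$1-\rho\geq(1-\tau)^2/2$, and the exact region is given in \cite{SPT}. For
stochastically increasing pairs, Hutchinson and Lai \cite{HL} conjectured the lower
bound $\rho\geq\sqrt{1+3\tau}-1$ and the upper bound
\begin{equation}
\label{HLeq}
\rho\leq\min(3\tau/2,\;2\tau-\tau^2).
\end{equation}
Under that hypothesis, both the bound $3\tau/2$ (\cite{NELSEN}, Chapter 5) and the
lower bound \cite{MRG} are false. The conjecture is examined for extreme-value
copulas in \cite{HUR,MT}, and the relation between $3\tau$ and $2\rho$ is studied in
\cite{FN}. Here we replace stochastic monotonicity by PFD. We obtain the exact upper
boundary, and hence (\ref{HLeq}), for $\tau\leq 2/3$. For larger $\tau$ we fall short
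of (\ref{HLeq}): the constant $1/2$ of Durbin and Stuart is raised to
$207/272\approx 0.76$, whereas (\ref{HLeq}) would require $1$.

The proofs express $1-\tau$ and $1-\rho$ as power sums of the eigenvalues of an
operator with a nonnegative kernel, whose spectrum lies in the right half-plane.
The closest earlier argument is that of Chan, Grzesik, Kr\'al' and Noel \cite{CGKN},
who use these two spectral constraints to compare cycles of lengths three and four
in tournaments. Up to a change of coordinates, our boundary is the minimal triangle
density of a graph. Fisher \cite{FISHER} treated that problem for edge densities up
to $2/3$ by means of a dominant real root (see also \cite{GS}), and Razborov
\cite{RAZ} solved it in general. None of these combinatorial theorems is used below.

Section \ref{secdef} sets up the notation and Section \ref{secspec} contains the
spectral tools. The bounds are proved in Section \ref{secmeas}. Section
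\ref{secconc} shows in which sense a definiteness hypothesis is necessary for
$\rho\leq 3\tau/2$.

\section{Definition and basic properties}
\label{secdef}

Let $I=[0,1]$. All copulas considered are exchangeable, that is $C(u,v)=C(v,u)$.
The pairs $(U,V),(U_1,V_1),(U_2,V_2),(U_3,V_3)$ are independent with distribution
$C$. Recall that
\begin{equation}
\label{defmeas}
\begin{split}
\tau&=\E[\sgn(U_1-U_2)\sgn(V_1-V_2)],\\
\rho&=3\,\E[(2U-1)(2V-1)]=1-6\,\E(U-V)^2.
\end{split}
\end{equation}
The copula is PFD if $\mathrm{cov}(f(U),f(V))\geq 0$ for all real $f\in L^2(I)$, see
\cite{JOE}. This property is also called positive definite dependence \cite{SHAKED}.
We say that $C$ is NFD if all these covariances are nonpositive.

We use the following operators on the real space $L^2(I)$:
$$
Kf(u)=\E[f(V)\mid U=u],\qquad Pf=\int_0^1 f(t)dt,\qquad
Sf(u)=\int_0^1\sgn(u-t)f(t)dt,
$$
and $L=K-P$. The operator $K$ is self-adjoint with $K1=1$, and
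$\langle f,Lf\rangle=\mathrm{cov}(f(U),f(V))$. So $C$ is PFD if and only if $L$, or
equivalently $K$, is positive semidefinite. The operator $S$ is skew-adjoint and
Hilbert--Schmidt. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and
$f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$.

\begin{prop}
\label{propbasic}
\hfill
\begin{description}
\item[(i)] $\tau=\tr(S^*KSK)$, $\rho=3\langle S1,KS1\rangle$ and
$3\tau-2\rho=3\tr(S^*LSL)$.
\item[(ii)] If $C$ is PFD or NFD, then $\rho\leq 3\tau/2$. With $D(u,v)=C(u,v)-uv$,
equality holds if and only if
\begin{equation}
\label{iso}
\int_0^1 D(u,v)\,\frac{\partial D}{\partial u}(u,v')\,du=0,\qquad
\forall (v,v')\in I^2.
\end{equation}
\item[(iii)] If $C$ is PFD, then $\rho\geq 0$ and $\tau\geq 0$.
\end{description}
\end{prop}
\noindent{\bf Proof:}
\begin{description}
\item[(i)] The kernel of $KSK$ is $\E[\sgn(V_1-V_2)\mid U_1=u,U_2=t]$, and
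$S1(u)=2u-1$. This gives the first two formulas. Since $PSP=0$, substituting $K=P+L$
yields $\tau=2\langle S1,LS1\rangle+\tr(S^*LSL)$ and $\rho=3\langle S1,LS1\rangle$.
\item[(ii)] Here $L=\pm|L|$, so that
$\tr(S^*LSL)=\|\,|L|^{1/2}S|L|^{1/2}\|_2^2\geq 0$. The ranges of $L$ and $|L|^{1/2}$
have the same closure. Equality therefore means that $\langle SLf,Lg\rangle=0$ for
all $f$ and $g$. It suffices to test indicators of intervals $[0,v]$, for which
$Lf=\partial D(\cdot,v)/\partial u$ and $SLf=2D(\cdot,v)$.
\item[(iii)] follows from (i) and (ii). \hfill$\Box$
\end{description}

The ordinal sum of copulas $C_i$ with lengths $b_i$ places rescaled copies of the
$C_i$ on consecutive diagonal squares with sides $b_i$, where $\sum b_i=1$. It is PFD
if and only if every summand is PFD, and (\ref{defmeas}) gives
\begin{equation}
\label{ordinal}
1-\tau=\sum_i b_i^2(1-\tau_i),\qquad 1-\rho=\sum_i b_i^3(1-\rho_i).
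\end{equation}
A copula is an ordinal sum with lengths $b$ and $1-b$ if and only if $C(b,b)=b$.

\begin{ex}
\label{ex1}
The following copulas are PFD.
\begin{enumerate}
\item The copulas (\ref{family}) with $\theta\geq 0$. They satisfy (\ref{iso}), and
$\phi(u)=\min(u,1-u)$ gives $\tau=\theta/2$.
\item Copulas of conditionally i.i.d.\ pairs. These include Gaussian copulas with
nonnegative correlation and Archimedean copulas with a completely monotone generator.
\item Copulas with density $1+\sum_k\theta_kh_k(u)h_k(v)$, where $\theta_k\geq 0$.
\item The copula with density $1+\cos(\alpha(u)-\alpha(v))$, where
$\alpha(u)=4\pi\min(u,1-u)$.
\end{enumerate}
\end{ex}
The last density is invariant under $u\mapsto 1-u$, so that $\tau=\rho=0$. It is not
conditionally i.i.d. Otherwise, the conditional Fourier coefficients $a_k$ of
$\alpha(U)$ would satisfy $\E|a_1|^2=1/2$ and $a_k=0$ for $k\geq 2$. But a
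probability measure on the circle with $a_k=0$ for $k\geq 2$ has $|a_1|\leq 1/2$.
An argument valid for all PFD copulas thus cannot rely on such a representation.

\section{Spectral properties}
\label{secspec}

Eigenvalues are taken in the complexified space and repeated according to their
algebraic multiplicity. We need three classical facts.
\begin{description}
\item[(F1)] If $X$ is bounded and $Y$ is compact, then $XY$ and $YX$ have the same
nonzero eigenvalues.
\item[(F2)] (Schur, Lidskii; \cite{SIMON}, Chapters 1 and 3.) Let $A$ be
Hilbert--Schmidt, with nonzero eigenvalues $\lambda_j$. There is an orthonormal
system $(x_j)$ with $\langle x_j,Ax_j\rangle=\lambda_j$, and
$\tr A^k=\sum_j\lambda_j^k$ for $k\geq 2$.
\item[(F3)] (Krein--Rutman, Jentzsch; \cite{SCHAEFER}, Chapter V.) Let an operator on
$L^2(I)$ have a bounded nonnegative kernel and spectral radius $\lambda>0$. Then
$\lambda$ is an eigenvalue. It is algebraically simple unless the kernel vanishes
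almost everywhere on $E\times(I\setminus E)$ for some set $E$ of measure $0<|E|<1$.
\end{description}

\begin{lem}
\label{lemalg}
Let $A=e\otimes e+B$ on a real Hilbert space, where $B$ is skew-adjoint and
Hilbert--Schmidt, and let $w=\|e\|^2$.
\begin{description}
\item[(i)] $\tr A^2=w^2-\|B\|_2^2$ and $\tr A^3=w^3-3\|Be\|^2$.
\item[(ii)] $w^3-3w\tr A^2+2\tr A^3\geq 0$. If equality holds and $w>0$, then $A$ has
rank at most two.
\item[(iii)] The eigenvalues of $A$ satisfy $\Real\lambda_j\geq 0$ and
$\sum_j\Real\lambda_j\leq w$.
\end{description}
\end{lem}
\noindent{\bf Proof:} For (i), expand the powers and use $\langle e,Be\rangle=0$ and
$\tr B^3=0$. By (i), the expression in (ii) equals
$$
3w\|B\|_2^2-6\|Be\|^2=3w\|QBQ\|_2^2,
$$
where $Q$ is the orthogonal projection onto $e^\perp$. If $QBQ=0$, the range of $A$
lies in the span of $e$ and $Be$. Lastly, (F2) gives
$\Real\lambda_j=|\langle e,x_j\rangle|^2$, and (iii) follows from Bessel's
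inequality. \hfill$\Box$\\

We apply this lemma to the restrictions of a copula to diagonal squares. For an
interval $J\subset\mathbb{R}$, let $1_J$ denote multiplication by the indicator of
$J\cap I$, and set
$$
K_J=1_JK1_J,\qquad H_J=K_J(P+S),\qquad w_J=\Prob(U\in J,V\in J).
$$
Define also the events
$$
Z_2=\{V_1>U_2,\;V_2>U_1\},\qquad Z_3=\{V_1>U_2,\;V_2>U_3,\;V_3>U_1\}.
$$

\begin{prop}
\label{propspec}
Let $C$ be PFD, let $\lambda_j$ be the nonzero eigenvalues of $H_J$, and let
$t_k(J)=\sum_j\lambda_j^k$ for $k\in\{2,3\}$.
\begin{description}
\item[(i)] $\Real\lambda_j\geq 0$, $\sum_j\Real\lambda_j\leq w_J$ and
$t_3(J)\leq w_J^3$.
\item[(ii)] $t_k(J)=2^k\,\Prob(Z_k,\;U_i\in J\mbox{ and }V_i\in J\mbox{ for all }i\leq k)$.
Moreover, $t_2(I)=1-\tau$ and $t_3(I)=1-\rho$.
\item[(iii)] If there is a nonzero eigenvalue, then $\lambda=\max_j|\lambda_j|$ is an
eigenvalue and $t_2(J)\leq\lambda w_J$.
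\item[(iv)] If $J=I$ and this eigenvalue $\lambda$ is multiple, then $C(b,b)=b$ for
some $b\in(0,1)$.
\end{description}
\end{prop}
\noindent{\bf Proof:} The operator $K_J$ is positive semidefinite. By (F1), $H_J$ has
the same nonzero eigenvalues as
\begin{equation}
\label{defA}
A_J=K_J^{1/2}(P+S)K_J^{1/2}=e\otimes e+B,\qquad e=K_J^{1/2}1,\quad
B=K_J^{1/2}SK_J^{1/2},
\end{equation}
and $\|e\|^2=w_J$. On the other hand, $(P+S)f(u)=2\int_0^uf$, so that $H_J$ has the
bounded nonnegative kernel
\begin{equation}
\label{kernel}
h_J(u,t)=2\cdot 1_J(u)\,\Prob(V>t,\;V\in J\mid U=u).
\end{equation}
\begin{description}
\item[(i)] Apply Lemma \ref{lemalg} to $A_J$.
\item[(ii)] The trace of $H_J^k$ is the integral of
$h_J(u_1,u_2)\cdots h_J(u_k,u_1)$ over $I^k$, which gives the first formula. For
$J=I$ we have $e=1$, and Proposition \ref{propbasic}(i) gives $\|B\|_2^2=\tau$ and
$3\|Be\|^2=\rho$. Conclude with Lemma \ref{lemalg}(i).
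\item[(iii)] The first claim is (F3). For the second one,
$$
t_2(J)=\sum_j\Real(\lambda_j^2)\leq\sum_j(\Real\lambda_j)^2\leq\lambda w_J.
$$
\item[(iv)] By (F3), $h_I$ vanishes almost everywhere on $E\times(I\setminus E)$ with
$0<|E|<1$. Let $b$ be the essential infimum of $I\setminus E$. Then (\ref{kernel})
shows that $V\leq b$ almost surely on $\{U\in E\}$, whence $|E|\leq b$. Since $E$
contains almost all of $[0,b]$, we get $E=[0,b]$ up to a null set, and $C(b,b)=b$.
\hfill$\Box$
\end{description}

\section{Measures of association}
\label{secmeas}

\subsection{Moderate dependence}

For $1/2\leq\tau\leq 2/3$, let
$$
p=\frac{2+\sqrt{4-6\tau}}{6},\qquad q=1-2p.
$$
These numbers satisfy $0\leq q\leq 1/3\leq p$ and $2p^2+q^2=1-\tau$. Define
$$
\Psi(\tau)=\left\{
\begin{array}{ll}
3\tau/2 & \mbox{if } 0\leq\tau\leq 1/2,\\[2mm]
\displaystyle\tau+\frac29+\frac{(4-6\tau)^{3/2}}{36} & \mbox{if } 1/2\leq\tau\leq 2/3.
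\end{array}\right.
$$
On the second interval, direct substitution gives
\begin{equation}
\label{psi}
\Psi(\tau)=\frac{3\tau}{2}-3p^2q=1-2p^3-q^3.
\end{equation}

\begin{theo}
\label{theomain}
Let $0\leq\tau\leq 2/3$. The maximum of Spearman's Rho over all PFD copulas with
Kendall's Tau equal to $\tau$ is $\Psi(\tau)$. Such a copula $C$ attains the maximum
if and only if:
\begin{description}
\item[(i)] for $\tau\leq 1/2$, $C$ satisfies (\ref{iso});
\item[(ii)] for $\tau>1/2$, $C$ is the ordinal sum, in either order, of a PFD copula
with zero Kendall's Tau and length $p$, and of a PFD copula satisfying (\ref{iso})
with length $1-p$.
\end{description}
\end{theo}
\noindent{\bf Proof:} The case $\tau\leq 1/2$ follows from Proposition
\ref{propbasic} and Example \ref{ex1}.1. The first step below is valid for every PFD
copula with $\tau<1$.

\medskip\noindent{\it Step 1: removing the dominant eigenvalue.}
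Since $t_2(I)=1-\tau>0$, Proposition \ref{propspec}(iii) shows that the spectral
radius $\lambda$ of $A=A_I$ is an eigenvalue, with
\begin{equation}
\label{lambda}
\lambda\geq 1-\tau.
\end{equation}
Let $r$ be an associated real unit eigenvector. By (\ref{defA}),
$\lambda=\langle r,Ar\rangle=\langle e,r\rangle^2$. Let $A'$ be the compression of
$A$ to $r^\perp$. It has the form required in Lemma \ref{lemalg}, with $e$ replaced
by its projection onto $r^\perp$, whose squared norm is $1-\lambda$. The operator $A$
is block triangular with diagonal blocks $\lambda$ and $A'$, so that
$$
\tr A'^2=1-\tau-\lambda^2,\qquad \tr A'^3=1-\rho-\lambda^3.
$$
Lemma \ref{lemalg}(ii) applied to $A'$ reads
$$
(1-\lambda)^3-3(1-\lambda)(1-\tau-\lambda^2)+2(1-\rho-\lambda^3)\geq 0,
$$
that is,
\begin{equation}
\label{cubic}
3\tau-2\rho\geq\chi(\lambda),\qquad\mbox{where }\chi(x)=6x^3-6x^2+3\tau x.
\end{equation}

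\medskip\noindent{\it Step 2: the bound.}
Let $1/2<\tau\leq 2/3$. Since $2p+q=1$ and $p^2+2pq=\tau/2$,
\begin{equation}
\label{factor}
\chi(x)=6p^2q+6(x-p)^2(x-q).
\end{equation}
By (\ref{lambda}), $\lambda\geq 1/3\geq q$. Hence $3\tau-2\rho\geq 6p^2q$, which is
$\rho\leq\Psi(\tau)$. By (\ref{ordinal}) and (\ref{psi}), the ordinal sum of three
independence copulas with lengths $p,p,q$ attains this value.

\medskip\noindent{\it Step 3: the case of equality.}
Assume $\rho=\Psi(\tau)$. Then (\ref{factor}) forces $\lambda=p$, because $\lambda=q$
is only possible when $q=1/3=p$. Moreover, equality holds in Lemma \ref{lemalg}(ii)
for $A'$, which therefore has rank at most two. From $\tr A'=1-p=p+q$ and
$\tr A'^2=p^2+q^2$, its nonzero eigenvalues are $p$ and $q$. Those of $H_I$ are thus
$p,p,q$. By Proposition \ref{propspec}(iv), $C$ is an ordinal sum of two PFD copulas.

For an ordinal sum, the kernel (\ref{kernel}) is block triangular. The nonzero
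eigenvalues of $H_I$ are those of the summands, each multiplied by the corresponding
length. By Proposition \ref{propspec}(i), the eigenvalues contributed by a summand
add up to at most its length. Since $2p+q=1$, they add up to exactly its length.
Proposition \ref{propspec}(ii) now gives two facts:
\begin{itemize}
\item a summand contributing one eigenvalue has zero Kendall's Tau;
\item a summand contributing two eigenvalues, in proportions $\beta$ and $1-\beta$,
has Kendall's Tau $2\beta(1-\beta)$ and Spearman's Rho $3\beta(1-\beta)$, and so
satisfies (\ref{iso}).
\end{itemize}
If the eigenvalues are shared as $\{p\}$ and $\{p,q\}$, we obtain (ii). Otherwise
they are shared as $\{q\}$ and $\{p,p\}$. The latter summand then splits again by
Proposition \ref{propspec}(iv), and grouping the summand of length $q$ with its
neighbour gives (ii).

Conversely, let $C$ be as in (ii). By Proposition \ref{propbasic}, the first summand
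has $\tau_1=\rho_1=0$ and the second has $\rho_2=3\tau_2/2$. The first formula of
(\ref{ordinal}) gives $\tau_2=2pq/(p+q)^2$. The second one then gives
$1-\rho=2p^3+q^3$. \hfill$\Box$\\

For $\tau>1/2$, one can take a member of (\ref{family}) as the second summand. The
first one can be the independence copula, or the copula of Example \ref{ex1}.4. The
latter choice gives extremal copulas which are not conditionally i.i.d.

\subsection{Strong dependence}

As $\tau$ approaches $1$, a single eigenvalue carries little information. We
therefore apply Proposition \ref{propspec} on short intervals and average over their
position.

\begin{theo}
\label{theostrong}
Every PFD copula satisfies
$$
1-\rho\geq\frac{207}{272}\,(1-\tau)^2.
$$
\end{theo}
\noindent{\bf Proof:} Write $s=1-\tau$ and $c=1-\rho$. Let $R_k$ be the range
(maximum minus minimum) of $U_1,V_1,\dots,U_k,V_k$. In particular, $R_1=|U_1-V_1|$
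and $\E R_1^2=c/6$. For $\ell>0$, define
$$
M_1(\ell)=\E(\ell-R_1)_+,\qquad
M_k(\ell)=2^k\,\E[1_{Z_k}(\ell-R_k)_+],\quad k\in\{2,3\}.
$$
By Fubini's theorem and Proposition \ref{propspec}(ii), these are the integrals over
$y\in\mathbb{R}$ of $w_J$, $t_2(J)$ and $t_3(J)$, with $J=[y,y+\ell]$. Fix $x>0$.

\medskip\noindent{\it Step 1: a local inequality.}
Let $J$ have length $2x$, so that $w_J\leq 2x$. For an eigenvalue $z=a+ib$ of $H_J$,
we have $a\geq 0$ and
$$
\Real\,[z(z-x)^2]=a(a-x)^2+b^2(2x-3a).
$$
If $b\neq 0$, then $z$, $\bar z$ and the spectral radius are three distinct
eigenvalues, each with real part at least $a$. Hence $3a\leq w_J\leq 2x$. The
displayed quantity is thus nonnegative in all cases. Summing over the eigenvalues
and using $\sum_j\Real\lambda_j\leq w_J$, we get
$t_3(J)-2x\,t_2(J)+x^2w_J\geq 0$. Integration over the position of $J$ yields
\begin{equation}
\label{local}
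2x\,M_2(2x)\leq M_3(2x)+x^2M_1(2x).
\end{equation}

\medskip\noindent{\it Step 2: bounds on $M_1$ and $M_2$.}
Let $I_i$ be the closed interval, possibly a point, with endpoints $U_i$ and $V_i$.
Let $N_1$ count how many of $U_2,V_2$ lie in $I_1$, and define $N_2$ symmetrically.
The margins being uniform, $\E[N_i\mid I_i]=2|I_i|$. By exchangeability, given
$(I_1,I_2)$, the two ways of labelling the endpoints of each interval are equally
likely, independently for the two intervals. Let $m=4\,\Prob(Z_2\mid I_1,I_2)$.
Almost surely, one of the following cases occurs.
\begin{itemize}
\item The intervals are disjoint. Then $m=0$.
\item They overlap and neither contains the other. Then $m=1$, $N_1=N_2=1$ and
$R_2\leq|I_1|+|I_2|$.
\item One interval, say $I_1$, contains the other. Then $m=2$, $N_1=2$ and
$R_2=|I_1|$.
\end{itemize}
In each case, $m\leq N_1+N_2$ and $mR_2\leq N_1|I_1|+N_2|I_2|$. Since $\E m=s$,
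taking expectations gives
$$
s\leq 4\,\E R_1,\qquad 4\,\E[1_{Z_2}R_2]\leq 4\,\E R_1^2=\frac{2c}{3}.
$$
Using $\ell-t\leq(\ell-t)_+\leq\ell-t+t^2/(4\ell)$, we obtain
\begin{equation}
\label{M12}
M_2(\ell)\geq\ell s-\frac{2c}{3},\qquad
M_1(\ell)\leq\ell-\frac s4+\frac{c}{24\ell}.
\end{equation}

\medskip\noindent{\it Step 3: a bound on $M_3$.}
If $J$ has length $x/2$, Proposition \ref{propspec}(i) gives
$t_3(J)\leq w_J^3\leq x^2w_J/4$. Hence $M_3(x/2)\leq x^2M_1(x/2)/4$. Since
$(2x-t)_+\leq 3x/2+(x/2-t)_+$ and $8\,\Prob(Z_3)=c$,
\begin{equation}
\label{M3}
M_3(2x)\leq\frac{3xc}{2}+\frac{x^2}{4}M_1(x/2).
\end{equation}

\medskip\noindent{\it Step 4: conclusion.}
Inserting (\ref{M12}) and (\ref{M3}) into (\ref{local}) gives
$$
2x\Big(2xs-\frac{2c}{3}\Big)\leq\frac{3xc}{2}
+\frac{x^2}{4}\Big(\frac x2-\frac s4+\frac{c}{12x}\Big)
+x^2\Big(2x-\frac s4+\frac{c}{48x}\Big).
$$
After multiplication by $16/x$, this becomes $69xs\leq 46c+34x^2$. The theorem is
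trivial if $s=0$. Otherwise, the choice $x=69s/68$ gives $c\geq 207s^2/272$.
\hfill$\Box$\\

The ordinal sum of $n$ independence copulas with equal lengths has $1-\tau=1/n$ and
$1-\rho=1/n^2$. The best constant in Theorem \ref{theostrong} is therefore at most
$1$. We can now return to the Hutchinson--Lai inequality.

\begin{coro}
\label{coroHL}
Let $C$ be PFD.
\begin{description}
\item[(i)] If $\tau\leq 2/3$, then $\rho\leq\min(3\tau/2,\;2\tau-\tau^2)$.
\item[(ii)] If $\tau>2/3$, then
$$
\rho-(2\tau-\tau^2)\leq
\min\Big(\frac{\tau(2\tau-1)(3\tau-2)}{2},\;\frac{65}{272}(1-\tau)^2\Big)<0.02.
$$
\item[(iii)] If $\rho=3\tau/2$, then $\tau\leq 1/2$.
\end{description}
\end{coro}
\noindent{\bf Proof:}
\begin{description}
\item[(i)] For $\tau\leq 1/2$ the minimum is $3\tau/2$. For $\tau\geq 1/2$ it is
$2\tau-\tau^2$, and the Cauchy--Schwarz inequality gives
$1-\Psi(\tau)=2p^3+q^3\geq(2p^2+q^2)^2=(1-\tau)^2$.
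\item[(ii)] The case $\tau=1$ is trivial.For $2/3<\tau<1$, we have $\chi'(x)=2(3x-1)^2+3\tau-2>0$. Then (\ref{lambda}) and
(\ref{cubic}) give
\begin{equation}
\label{beyond}
3\tau-2\rho\geq\chi(1-\tau)=3\tau(1-\tau)(2\tau-1),
\end{equation}
which is the first bound. The second one is Theorem \ref{theostrong}. The first bound
increases with $\tau$, the second one decreases, and both are below $0.02$ at
$\tau=0.711$.
\item[(iii)] For $1/2<\tau<1$, Theorem \ref{theomain} and (\ref{beyond}) show that
$3\tau-2\rho>0$. For $\tau=1$, this follows from $\rho\leq 1$. \hfill$\Box$
\end{description}
Some numerical values are collected in Table \ref{tab}.

\section{Concepts of dependence}
\label{secconc}

The PFD property is preserved when both variables are recoded in the same way. Let
$N$ be a Markov kernel on $I$ which preserves the uniform law. Denote by $C^N$ the
copula obtained by applying $N$ to $U$ and to $V$, independently given $(U,V)$. The
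next result shows that the inequality $\rho\leq 3\tau/2$ survives all such recodings
only under a definiteness hypothesis.

\begin{theo}
\label{theochar}
Let $C$ be an exchangeable copula.
\begin{description}
\item[(i)] $\rho(C^N)\leq 3\tau(C^N)/2$ for all $N$ if and only if $C$ is PFD or NFD.
\item[(ii)] Equality holds for all $N$ if and only if $C(u,v)=uv\pm\phi(u)\phi(v)$
for some function $\phi$.
\item[(iii)] If $C$ is NFD, then $\rho\geq-3/4$ and $\tau\geq-1/2$.
\end{description}
\end{theo}
\noindent{\bf Proof:} With $Nf(u)=\int f(t)N(u,dt)$, the operator $L$ of $C^N$ is
$N^*LN$. Semidefiniteness and the property of having rank at most one are thus
inherited. Since $\langle h,Sh\rangle=0$ for every real $h$, the ``if'' parts of (i)
and (ii) follow from Proposition \ref{propbasic}.

For the converses, let $f_1,f_2$ have mean zero and be bounded by $1/6$ in absolute
value, and put $f_3=-f_1-f_2$. Let $J_1,J_2,J_3$ be the consecutive thirds of $I$.
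Let $N$ send $u$, with probability $1/3+f_i(u)$, to a uniform point of $J_i$. Then
$$
N^*LN=\sum_{i,j=1}^2\Gamma_{ij}\,h_i\otimes h_j,\qquad
\Gamma_{ij}=\langle f_i,Lf_j\rangle,\quad h_i=3(1_{J_i}-1_{J_3}).
$$
Since $\langle h_1,Sh_2\rangle=-1$, Proposition \ref{propbasic}(i) gives
$$
3\tau(C^N)-2\rho(C^N)=6\det\Gamma.
$$
By scaling and density, a sign or vanishing condition on $\det\Gamma$ extends to all
$f_1,f_2\in L^2(I)$.
\begin{description}
\item[(i)] If $L$ is indefinite, choose $\Gamma_{11}>0>\Gamma_{22}$. Then
$\det\Gamma<0$.
\item[(ii)] Suppose that $\det\Gamma$ always vanishes and that $L\neq 0$. Choose
$f_1$ with $\Gamma_{11}\neq 0$. Then $L=Lf_1\otimes Lf_1/\Gamma_{11}$, and one can
take $\phi(u)=|\Gamma_{11}|^{-1/2}\int_0^uLf_1$. If $L=0$, take $\phi=0$.
\item[(iii)] The kernel $-D$ is positive semidefinite, and the lower Fr\'echet bound
gives $-D(u,u)\leq\min(u,1-u)^2$. By the Cauchy--Schwarz inequality,
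$$
|D(u,v)|\leq\min(u,1-u)\min(v,1-v).
$$
Hence $\rho=12\iint D\geq-3/4$ and $\tau\geq 2\rho/3\geq-1/2$. \hfill$\Box$
\end{description}
Together with Corollary \ref{coroHL}(iii) and the fact that NFD copulas have
$\rho\leq 0$, this shows that a PFD or NFD copula can satisfy $\rho=3\tau/2$ only if
$|\tau|\leq 1/2$. This is exactly the range covered by the family (\ref{family}).

\section{Conclusion and further work}

The upper boundary of the $(\tau,\rho)$ region of PFD copulas has been determined for
$\tau\leq 2/3$, together with all its extremal copulas. The case $\tau>2/3$ remains
open. We conjecture that the boundary is still given by ordinal sums of independence
copulas whose lengths are all equal, except for at most one shorter. This would imply
(\ref{HLeq}) for every PFD copula.

The spectral constraints used in Theorem \ref{theomain} are not sufficient for this.
Indeed, for small $\varepsilon>0$, the numbers $1/3+2\varepsilon^2$ and
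$1/3-\varepsilon^2\pm i\varepsilon$ have positive real parts and add up to $1$, and
the real one has the largest modulus. Yet the sum of their cubes is smaller than the
square of the sum of their squares. A proof will have to use more of the order
structure of $I$, as is done in part in Theorem \ref{theostrong}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\tau$ & all copulas \cite{SPT} & bound (\ref{HLeq}) & PFD copulas \\
\hline
$0$   & $0.500$ & $0$     & $0$ \\
$1/3$ & $0.778$ & $0.500$ & $0.500$ \\
$1/2$ & $0.875$ & $0.750$ & $0.750$ \\
$3/5$ & $0.920$ & $0.840$ & $0.829$ \\
$2/3$ & $0.944$ & $0.889$ & $0.889$ \\
$3/4$ & $0.969$ & $0.938$ & between $0.937$ and $0.953$ \\
\hline
\end{tabular}
\end{center}
\caption{Largest value of $\rho$ for a given $\tau$, compared with the upper
Hutchinson--Lai bound.}
\label{tab}
\end{table}
\end{document}
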